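# The exact minimax demixing error in high dimension for Independent Component Analysis with known uniform or steep-edged log-concave sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pitschel states a bound $\mathcal O(N^{-2+2\beta})$ for the squared demixing error of a geometric Independent Component Analysis (ICA) algorithm on uniformly distributed input. We determine the smallest error that any estimator can guarantee, including its constant, as the dimension $d$ and the ratio $N/d$ of sample size to dimension tend to infinity. For uniform sources, the minimax sum of squared sines of the demixing angles is $(3.677\ldots+o(1))\,d^3/N^2$. More generally, let the sources share a known even log-concave density on $[-1,1]$ that behaves like $\gamma t^{\alpha-1}$ at distance $t$ from the endpoints, with $1\le\alpha<2$. The minimax error is then asymptotic to an explicit constant times $d\,(d/N)^{2/\alpha}$. It is attained by replacing the optimally bounding hyperplane with a weighted centroid of nearly optimal ones. We do not claim that this estimator is computationally efficient.**

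***Index Terms*—independent component analysis, minimax lower bound, infinite Fisher information, random polytope**

## I. Introduction

We observe $X_i=AS_i\in\mathbb R^d$, $i=1,\dots,N$, where $A$ is an unknown invertible matrix and the $Nd$ source values are independent with density $f$. The task of ICA is to estimate the rows of $A^{-1}$ up to order and scale. For smooth $f$, the accuracy is limited by a Cramér–Rao bound [3]. Auddy and Yuan [4] obtained the minimax angular rate $\sqrt{d/N}$ over classes of sources defined by moment conditions. If $f$ has steep edges, its Fisher information is infinite and the Cramér–Rao bound is vacuous. Methods based on extreme observations, such as [5], exploit this situation.

The algorithm of [2] is such a method. The report [1] states that its squared error on the uniform cube is $\mathcal O(N^{-2+2\beta})$ for every $\beta\in(0,1)$, and asks for a better dependence on $d$. We find the limit of all such improvements in high dimension, under the following condition.

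**(E)** *The density $f$ is fixed, known, even and log-concave. It is positive exactly on $(-1,1)$, and $f(1-t)\sim\gamma t^{\alpha-1}$ as $t\downarrow0$, with $\gamma>0$ and $1\le\alpha<2$.*

Let $v$ be the variance of $f$ and let $Z$ be standard normal. With $x_+^0=1_{x>0}$, put

$$h(z)=\mathrm E\,(z+Z)_+^{\alpha-1},\qquad J=\int_{\mathbb R}\frac{h'(z)^2}{h(z)}\,dz .$$

The integral is finite because $\alpha<2$. For the loss $L$ of Section II we prove that, as $d\to\infty$ and $N/d\to\infty$ at any relative speed,

$$\inf_{\hat W}\sup_A\ \mathrm E\,L(\hat W,A)=(1+o(1))\,\frac dv\left(\frac{d}{2\gamma JN}\right)^{2/\alpha}.\tag{1}$$

For uniform sources, $\alpha=1$, $\gamma=1/2$ and $v=1/3$. Moreover $J=\int\varphi^2/\Phi=0.9032\ldots$, where $\varphi$ and $\Phi$ are the normal density and distribution function. So (1) equals $(3.677\ldots+o(1))\,d^3/N^2$.

The closest earlier results concern regression and classification. Fixed-dimensional estimation under such singularities is classical [6]. For regression with uniform noise and, for example, Rademacher design, Yi and Neykov [7] prove errors of order $d/N$ up to logarithms, and a smaller minimax lower bound. (They also remark that $d/N$ can be beaten for sub-Gaussian designs. Our lower bound, which rests on a regression of this kind with unknown noise width, points the other way.) The Fisher information of Gaussian-smoothed noise, of which $J$ is the edge limit, governs regression when $d/N$ has a positive limit [8], [9]. For $\alpha=1$, the same integral occurs in the replica calculation of Opper and Haussler for the perceptron [10]. These results do not cover (1): here $d/N\to0$, and the regressors are the other sources, which are not observed.

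We borrow several ideas. These are Pitman's estimator [11], the midpoint proof [13] of the Gromov–Milman concentration theorem [12], and the argument of Diaconis and Freedman for random projections [14]. Lemma III.1 is a form of the Nishimori identity. Concentration for log-concave Gibbs measures is studied by other means in [15].

Section II defines the loss and the estimator. Section III proves both halves of (1), with three computations deferred to the appendix. Section IV concludes.

## II. Estimator and relation to the presented statements

An estimator is a matrix $\hat W$ with nonzero rows $\hat W_l^\top$. Its loss is

$$L(\hat W,A)=\min_\pi\sum_{j=1}^d\sin^2\angle\big(A^\top\hat W_{\pi(j)},e_j\big),$$

where $\pi$ ranges over permutations. For $A=I$ and correctly ordered unit rows, this is the sum of the squared off-diagonal entries, which is the leading term in [1, Theorem III.4]. We use no statement of [1]. In particular, the proof of its Lemma III.1 treats a rotation chosen from the sample as independent of the sample.

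After rescaling, the optimal hyperplane of [1] in direction $j$ maximizes $e_j^\top w$ subject to $w^\top X_i\le1$ for all $i$. Our estimator uses both sides of the sample and averages instead of maximizing. Put

$$\rho=d/N,\qquad\delta=\rho^{1/\alpha},\qquad\kappa_*=(2\gamma J)^{-1/\alpha}.$$

The right side of (1) is then $(1+o(1))\kappa_*^2d\delta^2/v$. Fix $q\in(1-1/\alpha,1/2)$ and a constant $M$, sufficiently large in terms of $f$.

*Step 1.* Let $\Delta(P,P')$ be the supremum of $|P(H)-P'(H)|$ over half-spaces $H$, and let $P_A$ be the law of $AS_1$. Let $\hat P$ be the empirical law of the first $n_0=\lceil N\rho^{1/2-q}\rceil$ observations. In a fixed dense sequence of invertible matrices, take the first $\hat A$ with $\Delta(\hat P,P_{\hat A})\le\rho^q$. If there is none, take $\hat A=I$.

*Step 2.* The remaining $n=N-n_0$ observations define the polytope $\mathcal K_X=\{w:|w^\top X_i|\le1\text{ for all }i>n_0\}$. For the $l$-th column $a$ of $\hat A$, let $\hat W_l$ be the centroid of the weight

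$$(a^\top w)^{n-d}\prod_{i>n_0}f(w^\top X_i)\quad\text{on the cap}\quad\Big\{w\in\mathcal K_X:\ a^\top w\ge(1-M\delta)\max_{u\in\mathcal K_X}a^\top u\Big\}.\tag{2}$$

## III. Main results

Condition (E) is assumed throughout. Limits are taken along an arbitrary sequence with $d\to\infty$ and $\rho\to0$. Positive constants $c,C$ depend only on $f$ unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\tilde w=(w_2,\dots,w_d)^\top$.

Let $S=(U,Y)$ be the matrix with rows $S_i^\top=(U_i,y_i^\top)$, so that $U$ is its first column. Put $F(r)=\prod_if(r_i)$. Condition (E) and convexity of $-\log f$ give, on $(-1,1)$,

$$f(t)\asymp(1-t^2)^{\alpha-1},\qquad|f'(t)/f(t)|\le C/(1-|t|)\quad\text{a.e.}\tag{3}$$

We use two groups of standard facts.

**(F1)** [16], [17]. A log-concave probability measure $\mu$ satisfies $\mu(\frac{V_0+V_1}2)^2\ge\mu(V_0)\mu(V_1)$, and its affine images are log-concave. If $g$ is the norm of an affine map and $\mu(g\le t)\ge2/3$, then $\|g\|_{L^p(\mu)}\le C_pt$. Hence any two $L^p$ norms of $g$, $1\le p<\infty$, are comparable. For a real log-concave variable $D$, the function $t\mapsto\mathrm E(D-t\mid D>t)$ is nonincreasing.

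**(F2)** [18]. For $k$ i.i.d. points in $\mathbb R^d$ and $kt^2\ge Cd$, the empirical law is within $\Delta$-distance $t$ of the true law, except with probability $e^{-ckt^2}$. If the coordinates are i.i.d. with density $f$ and also $t\le1$, the empirical second moment matrix is within $t$ of $vI$, except with probability $2e^{-ckt^2}$.

**Definition.** For any $S$ of full column rank, let $\mu$ be the probability measure with density proportional to

$$w_1^{N-d}F(Sw)\,1\{w_1>0\}.$$

It is log-concave and is supported in $\mathcal K=\{w:\|Sw\|_\infty\le1\}$. Its *centroid* and *spread* are

$$b=\int w\,d\mu,\qquad s=\Big(\frac1N\int\|S(w-b)\|^2d\mu\Big)^{1/2}.$$

**Lemma III.1.** Let $w$ be drawn from $\mu$ given $S$. Conditionally on $Y$ and on the set $H=\{Su:u_1>0\}$, the vectors $U$ and $Sw$ are i.i.d. In particular, $S'=(Sw,Y)$ has the law of $S$, and $1/w_1$ has the law of $w_1$. The quantities $Sb$ and $s$ are functions of $(Y,H)$.

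**Proof.** Let $t(r)$ be the distance of $r$ from the range of $Y$. The orthogonal complement of this range has dimension $N-d+1$. Polar coordinates in it show that the conditional density of $U$ on $H$ is proportional to $t(r)^{N-d}F(r)$. Since $t(Sw)=w_1t(U)$, this is also the law of $Sw$ given $S$. The remaining claims follow, using $w_1=t(Sw)/t(U)$. □

**Lemma III.2.** There are constants $M_0,c_0>0$ with the following property. For $M_0\delta\le\eta\le1/2$, let $\mathcal E(\eta)$ be the event that the set $\mathcal I=\{i:U_i\ge1-\eta\}$ has size $k\asymp N\eta^\alpha$ and that, for all $u\in\mathbb R^d$,

$$\#\{i\in\mathcal I:\tilde u^\top y_i\ge c_0\|\tilde u\|\}\ge c_0k,\qquad\sum_{i\in\mathcal I}(u^\top S_i)^2\le Ck\|u\|^2.\tag{4}$$

Then $P(\mathcal E(\eta)^c)\le Ce^{-cN\eta^\alpha}$, and on $\mathcal E(\eta)$

$$(1-\eta)|w_1|+c_0\|\tilde w\|\le1\quad\text{for all }w\in\mathcal K.\tag{5}$$

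Moreover,

$$\mathrm E\,\mu(\|w-e_1\|>C\eta)\le Ce^{-cN\eta^\alpha},\qquad\mathrm E\Big[1_{\mathcal E(1/2)}\int\|w-e_1\|^2d\mu\Big]\le C\delta^2.\tag{6}$$

**Proof.** The size of $\mathcal I$ is controlled by (3) and Chernoff's bound. For a unit vector $\theta$, the variable $\theta^\top y_i$ is symmetric and sub-Gaussian with variance $v$. By the Paley–Zygmund inequality, $P(\theta^\top y_i\ge c_0)\ge2c_0$ for a suitable $c_0$. Since $\mathcal I$ is independent of $Y$ and $N\eta^\alpha\ge M_0^\alpha d$, (F2) gives (4).

For (5) we may assume $w_1\ge0$. It then suffices to use the constraint of one $i\in\mathcal I$ with $\tilde w^\top y_i\ge c_0\|\tilde w\|$.

Thus a draw from $\mu$ has $w_1\le1/(1-\eta)$ except with probability $Ce^{-cN\eta^\alpha}$. By Lemma III.1, the same is true of $1/w_1$. When $w_1\ge1-\eta$, (5) gives $c_0\|\tilde w\|\le2\eta$. This proves the first bound in (6). The second follows by integration, because $\mathcal K$ lies in a ball of constant radius on $\mathcal E(1/2)$. □

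By (6) and Markov's inequality, we can fix a constant $R$ such that the ball $B=\{\|w-e_1\|\le R\delta\}$ satisfies $\mu(B^c)\le e^{-cd}$ with probability tending to one. The next lemma shows that $\mu$ concentrates exponentially within this ball, although it need not be strongly log-concave.

**Lemma III.3.** There are events $\mathcal G\subset\mathcal E(1/2)\cap\mathcal E(M_0\delta)$ with $P(\mathcal G)\to1$ on which the following hold, uniformly in the sample.

(a) $\|S^\top S/N-vI\|=o(1)$, $\mu(B)\to1$, $\int\|w-e_1\|^8d\mu\le C\delta^8$, and $s\le C\delta$.

(b) For each $\epsilon>0$ there is $c_\epsilon>0$ such that eventually, for all unit vectors $\xi$,

$$\mu\big(|\xi^\top(w-b)|>\epsilon\delta\big)+\mu\big(\big|\sqrt v\,\|w-b\|-s\big|>\epsilon\delta\big)\le e^{-c_\epsilon d}.$$

(c) $\sqrt v\,\|b-e_1\|=s+o(\delta)$ and $\|b-e_1\|_\infty=o(\delta)$.

**Proof.** By a diagonal argument, it suffices to prove each statement with probability tending to one, for fixed $\epsilon$. Part (a) follows from (F1) and (F2).

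For (b), put $\eta=M_1\delta$ with a large constant $M_1$, and consider the convex function

$$\Psi(w)=\eta^{-2}\sum_i(w^\top S_i-1+2\eta)_+^2 .$$

We first show that $\Psi$ is uniformly convex on $B$. Work on $\mathcal E(\eta)$ and let $w,w'\in B$. By (4), at most $CkR^2/M_1^2\le c_0k/4$ indices in $\mathcal I$ have $|(w-e_1)^\top S_i|>\eta$. The same holds for $w'$. Apply the first part of (4) to whichever of $\pm(w-w')$ has nonnegative first coordinate. This leaves at least $c_0k/2$ indices with

$$w^\top S_i\ge1-2\eta,\qquad w'^\top S_i\ge1-2\eta,\qquad|(w-w')^\top S_i|\ge c\|w-w'\|.$$

The corresponding summands of $\Psi$ are quadratic between $w$ and $w'$, and all other summands are convex. Hence, for a constant $c_1>0$,

$$\frac{\Psi(w)+\Psi(w')}2-\Psi\Big(\frac{w+w'}2\Big)\ge c_1d\,\frac{\|w-w'\|^2}{\delta^2}.\tag{7}$$

Next we show that $\Psi$ is nearly constant under $\mu$. By Lemma III.1, $\Psi(w)$ at a draw from $\mu$ has the law of $\Psi(e_1)$. This is a sum of independent variables in $[0,4]$, with total variance at most $Cd$. Put

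$$\Omega=\{w:|\Psi(w)-\mathrm E\Psi(e_1)|\le c_1\epsilon^2d/3\}.$$

The inequalities of Bernstein and Markov give $\mu(\Omega^c)\le e^{-c_\epsilon d}$ with probability tending to one.

Let $V_0,V_1\subset B$ be Borel sets at distance at least $\epsilon\delta$. By (7), all midpoints between $V_0\cap\Omega$ and $V_1\cap\Omega$ lie outside $\Omega$. So (F1) gives $\mu(V_0\cap\Omega)\mu(V_1\cap\Omega)\le\mu(\Omega^c)^2$, and therefore

$$\min\{\mu(V_0),\mu(V_1)\}\le2\mu(\Omega^c).$$

It follows that every 1-Lipschitz function is within $\epsilon\delta$ of its median, outside a set of exponentially small $\mu$-measure. By the moment bound in (a), its $L^2(\mu)$ distance from its median is $o(\delta)$. Apply this to $\xi^\top w$ and to $\|w-b\|$, and note that $s^2=(v+o(1))\int\|w-b\|^2d\mu$. This proves (b).

For (c), let $b'$ be the centroid belonging to $S'=(Sw,Y)$. By Lemma III.1, $(b',s)$ has the law of $(b,s)$, and $S'b'=Sb$. The last equation reads $b_1'w_1=b_1$ and $b_1'\tilde w+\tilde b'=\tilde b$. With probability tending to one, it gives

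$$b'-e_1=b-w+\mathcal O(\delta^2).$$

Now (c) for $b'$ follows from (b) and a union bound over the $d$ coordinates. □

**Corollary III.4.** On $\mathcal G$, let $\mu'$ be a probability measure with $\|d\mu'/d\mu\|_{L^2(\mu)}=e^{o(d)}$. Then its centroid is within $o(\delta)$ of $b$, and $v\int\|w-b\|^2d\mu'=s^2+o(\delta^2)$.

**Proof.** Let $V$ be an exceptional set in Lemma III.3(b). Hölder's inequality and (a) give

$$\int_V\big(1+\|w-b\|^2/\delta^2\big)\,d\mu'\le Ce^{o(d)}\mu(V)^{1/4}\longrightarrow0 .$$

This bound is uniform in $\xi$, and $\epsilon$ is arbitrary. □

We can now identify the spread.

**Lemma III.5.** $s/\delta\to\kappa_*$ in probability.

**Proof.** By Lemma III.3(a), it suffices to consider a subsequence along which $s/\delta$ converges in law to a bounded variable $\kappa\ge0$. Fix $T\ge1$ and a continuous function $\chi_0:[0,\infty)\to[0,1]$. Put

$$\chi=\chi_0(s/\delta)\;1\{|b_1-1|\le\delta/T\}\;1\{Y^\top Y\succeq(vN/2)I\},\qquad g=-\chi\,\tilde b,$$

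with $\chi=0$ and $g=0$ if $S$ is not of full rank. Write $\mathrm E_t$ for the expectation with $U_N$ fixed at $t$. Proposition A.1 gives the Cramér–Rao type identity

$$(d-1)\,\mathrm E(\chi b_1)=N\int\mathrm E_t(g^\top y_N)\,(-df)(t).\tag{8}$$

Here $df$ is the Stieltjes measure of $f$, including any jumps at $\pm1$. By Lemma III.3, the left side divided by $d$ tends to $\mathrm E\chi_0(\kappa)$. We split the right side into two parts.

*The interior $|t|<1-T\delta$.* Let $\psi=-f'/f$ on this interval and $\psi=0$ elsewhere. The contribution is $\mathrm E\,g^\top\sum_i\psi(U_i)y_i$.

Since $Yg=\chi(b_1U-Sb)$ has entries bounded by 3, we have $\|g\|\le C$. Together with (6), this yields $\mathrm E\|g\|^2\le C\delta^2$. By (3), $\mathrm E\psi(U_1)^2\le C(T\delta)^{\alpha-2}$. By the Cauchy–Schwarz inequality, the contribution is at most

$$C\delta\sqrt{Nd\,(T\delta)^{\alpha-2}}=Cd\,T^{\alpha/2-1}$$

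in absolute value.

*The edges.* The two edges contribute equally, since $\mu$ is unchanged when $S_N$ is replaced by $-S_N$. At the upper edge put

$$U_N=1-\delta z,\qquad f_\delta(z)=\frac{f(1-\delta z)}{\gamma\delta^{\alpha-1}},\qquad\bar D=\frac{1-b^\top S_N}{\delta}.$$

Then

$$g^\top y_N=\chi(b_1-1)U_N+\delta\chi(\bar D-z).$$

The first term contributes at most $CdT^{\alpha-2}$ to (8). Since $N\delta^\alpha=d$, the second contributes

$$2\gamma d\int_{[0,T]}\mathrm E_{1-\delta z}\big[\chi(\bar D-z)\big]\,df_\delta(z).$$

On $[0,T]$, the measures $df_\delta$ converge weakly to $d(z_+^{\alpha-1})$, which is a unit mass at zero if $\alpha=1$. Proposition B.1 supplies uniform integrability and the limit of the integrand. With the extended continuous mapping theorem, we obtain

$$\mathrm E\chi_0(\kappa)=2\gamma\,\mathrm E\Big[\chi_0(\kappa)\,\kappa\int_{[0,T]}\frac{h'}h\Big(\frac z\kappa+Z\Big)\,d(z_+^{\alpha-1})\Big]+\mathcal O(T^{\alpha/2-1}).$$

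Here $Z$ is independent of $\kappa$, and the bracket is zero when $\kappa=0$.

Let $T\to\infty$, using $h'\ge0$ and monotone convergence. Rescale $z$ by $\kappa$ and use $\int\varphi(x-z)\,d(z_+^{\alpha-1})=h'(x)$. This gives

$$\mathrm E\chi_0(\kappa)=2\gamma J\,\mathrm E\big[\chi_0(\kappa)\kappa^\alpha\big].$$

As $\chi_0$ is arbitrary, $2\gamma J\kappa^\alpha=1$ almost surely. □

From now on we shrink $\mathcal G$ so that $s=(\kappa_*+o(1))\delta$ on it.

**Theorem III.6 (lower bound).** Assume (E) and fix $\tau\in(0,1/3)$. As $d\to\infty$ and $N/d\to\infty$,

$$\inf_{\hat W}\ \sup_{\|A^{-1}-I\|\le3\tau}\mathrm E\,L(\hat W,A)\ge(1-o(1))\,\kappa_*^2d\delta^2/v .$$

**Proof.** Draw $W=A^{-1}=I+\tau\Gamma/\sqrt d$, where $\Gamma$ has independent standard normal entries. Then $\|W-I\|\le3\tau$ with probability tending to one. Let $X=SA^\top$ be the data matrix, and let $\mathcal H$ be generated by $X$, the rows $2,\dots,d$ of $W$, and the sign of $\det W$.

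Both $Y$ and the set $H$ of Lemma III.1 are $\mathcal H$-measurable. So is the law $\lambda$ of $Sw$ under $\mu$. The likelihood of $W$ is $|\det W|^N$ times the product of the source densities. Replacing the first row of $W$ by $w^\top W$ multiplies the determinant by $w_1$ and turns $U$ into $Sw$. Hence the conditional law $\lambda'$ of $U$ given $\mathcal H$ satisfies

$$\frac{d\lambda'}{d\lambda}(Sw)\ \propto\ w_1^d\exp\Big(-\frac d{2\tau^2}\|W^\top w-e_1\|^2\Big).\tag{9}$$

Fix $\epsilon\in(0,1/2)$ and an estimator $\hat W$. Let

$$\Lambda_0=\{r\in H:\|r-Sb\|\le2\kappa_*\delta\sqrt N\}.$$

Let $\Lambda$ consist of the points of $\Lambda_0$ within distance $(1-\epsilon)\kappa_*\delta\sqrt N$ of one of the $d$ lines $\mathbb RX\hat W_l$. Both sets are $\mathcal H$-measurable.

Work on $\mathcal G\cap\{\|W\|\le2\}$. By Lemma III.3, $\lambda(\Lambda_0)\to1$ and $U\in\Lambda_0$. Also, $Sw\in\Lambda_0$ implies $\|w-e_1\|\le C\delta$. So the logarithm of (9) oscillates by $\mathcal O(d\delta)=o(d)$ on $\Lambda_0$.

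Given a line through the origin in $\mathbb R^d$, choose an orthonormal basis $\xi_1,\xi_2$ of a plane containing the line and $b$. The distance of $w$ from the line is at least

$$\|w-b\|-|\xi_1^\top(w-b)|-|\xi_2^\top(w-b)|.$$

Lemma III.3(a),(b) therefore gives $\lambda(\Lambda)\le3de^{-c'd}$, where $c'>0$ depends on $\epsilon$. Consequently,

$$\lambda'(\Lambda)\le e^{o(d)}\lambda(\Lambda)/\lambda(\Lambda_0)\longrightarrow0 .$$

Thus $P(U\in\Lambda)=\mathrm E\lambda'(\Lambda)\to0$, uniformly over estimators. Since $U=Se_1$ and $X\hat W_l=SA^\top\hat W_l$, Lemma III.3(a) shows that, with probability $1-o(1)$,

$$\min_l\sin\angle(A^\top\hat W_l,e_1)=\min_l\min_{t\in\mathbb R}\|e_1-tA^\top\hat W_l\|\ge(1-2\epsilon)\kappa_*\delta/\sqrt v .$$

The prior is invariant under relabelling the coordinates, so the same estimate holds for each $e_j$. Sum over $j$, take expectations on the event $\|W-I\|\le3\tau$, and let $\epsilon\downarrow0$. □

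**Theorem III.7 (attainment).** Assume (E). As $d\to\infty$ and $N/d\to\infty$, the estimator of Section II satisfies

$$\sup_A\ \mathrm E\,L(\hat W,A)\le(1+o(1))\,\kappa_*^2d\delta^2/v .$$

Together with Theorem III.6, this proves (1).

**Proof.** By Proposition C.1, except with probability $o(\delta^2)$, each column of $A^{-1}\hat A$ is within $o(\delta^{\alpha-1})$ of a signed coordinate vector, and these coordinates are distinct. The exceptional event contributes $o(d\delta^2)$, since $L\le d$. Condition on a successful first step. As $n\sim N$, we may write $N$ for $n$ and let $S$ denote the sources of the second step.

The substitution $w\mapsto A^\top w$ shows that $\hat w=A^\top\hat W_l$ is the centroid (2) formed from $S$ and the $l$-th column of $A^{-1}\hat A$. Multiplying this column by a nonzero number changes at most the sign of $\hat w$. After relabelling, we may therefore take it to be $a=e_1+u$, with $u_1=0$ and $\|u\|=o(\delta^{\alpha-1})$. Eventually $\|u\|\le c_0/2$.

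On $\mathcal E(\eta)$, (5) and $e_1\in\mathcal K$ give $1\le\max_{\mathcal K}a^\top w\le1/(1-\eta)$. Every $w$ in the cap thus satisfies

$$w_1+\tfrac12c_0\|\tilde w\|\ge1-M\delta,\qquad w_1+c_0\|\tilde w\|\le1+2\eta .$$

So the cap lies within distance $C\eta$ of $e_1$, where $C$ may depend on $M$. By Lemma III.2, for $M_0\delta\le\eta\le1/2$,

$$P\big(\sin\angle(\hat w,e_1)>C\eta\big)\le Ce^{-cN\eta^\alpha}.$$

Hence $\delta^{-2}\sin^2\angle(\hat w,e_1)$ is uniformly integrable.

Now work on $\mathcal G$. On $B$ we have $a^\top w\ge1-2R\delta$. For $M>2R+M_0$, the cap therefore contains $B\cap\mathcal K$, and its $\mu$-measure tends to one. On the cap, the weight (2) is proportional to the density of $\mu$ times

$$\big(1+u^\top w/w_1\big)^{N-d}=\exp\big(\mathcal O(N\|u\|\delta)\big)=\exp\big(o(N\delta^\alpha)\big)=e^{o(d)} .$$

Corollary III.4 gives $\|\hat w-b\|=o(\delta)$. By Lemmas III.3(c) and III.5,

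$$\sin\angle(\hat w,e_1)\le\|\hat w-e_1\|=\big(\kappa_*/\sqrt v+o(1)\big)\delta .$$

All estimates are uniform in $A$, in $l$ and in the successful outcome of Step 1. Summing the expectations over $l$ completes the proof. □

## IV. Conclusion

For uniform sources and large $d$ and $N/d$, the bound of [1] can be lowered to $(3.677\ldots+o(1))\,d^3/N^2$ by a change of estimator. No estimator does better uniformly over the mixing matrices near the identity.

The exponent $-2$ does not extend to all sources satisfying (E). If $\beta<1-1/\alpha$ and $d$ is fixed and sufficiently large, Theorem III.6 rules out a uniform bound $\mathcal O(N^{-2+2\beta})$. This applies to every estimator, including those that first remove the marginal distributions.

Our estimator uses the density $f$, and its first step is an exhaustive search. We have not shown that the constant can be attained with $f$ unknown or in polynomial time. We have also not treated the exponents $\alpha<1$ and $\alpha\ge2$, or the exact constant for fixed $d$.

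## Appendix

### A. A Cramér–Rao identity for densities with jumps

**Proposition A.1.** With $\chi$ and $g$ as in the proof of Lemma III.5, identity (8) holds.

**Proof.** Fix $Y$. Replacing $U$ by $U+Y\theta$ transforms $\mu$ by the volume-preserving map $w\mapsto(w_1,\tilde w-w_1\theta)$. Hence $b_1$, $s$ and $\chi$ are unchanged, and $g$ becomes $g+\chi b_1\theta$. The Borel function $g$ is bounded on compact sets of $U$, because $Yg=\chi(b_1U-Sb)$.

Let $Y_l$ be a column of $Y$. The function $F$ has bounded variation and compact support. Its derivative in direction $Y_l$ is the finite signed measure

$$\lambda_l(dU)=\sum_iY_{il}\,df(U_i)\prod_{j\ne i}f(U_j)\,dU_j .$$

For $t>0$ we have

$$\begin{aligned}t\int\chi b_1F\,dU&=\int g_l(U)\,[F(U-tY_l)-F(U)]\,dU\\&=-\int_0^t\!\!\int g_l(U+t'Y_l)\,\lambda_l(dU)\,dt'\\&=-t\int g_l\,d\lambda_l-\frac{t^2}2\int\chi b_1\,d\lambda_l .\end{aligned}$$

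Divide by $t$, let $t\downarrow0$, and sum over the $d-1$ columns. The resulting integrands $g^\top y_i$ are bounded by 3, so we may average over $Y$. Exchangeability of the rows gives (8). □

### B. Adding one observation

A minus superscript refers to the first $N-1$ rows of $S$. The quantities $\chi$, $f_\delta$ and $\bar D$ are those of Lemma III.5.

**Proposition B.1.**

(i) Under the law of $S$, $(s-s^-)/\delta\to0$ in probability.

(ii) $\mathrm E_{1-\delta z}\bar D^2\le C(1+z^2)$ for $0\le z\le T$.

(iii) Take deterministic sequences $S^-\in\mathcal G^-$ and $z_N\in[0,T]$ with $s^-/\delta\to\kappa$ and $z_N\to z$. Put $U_N=1-\delta z_N$. Then

$$\mathrm E_{y_N}\big[\chi(\bar D-z_N)\big]\longrightarrow\chi_0(\kappa)\,\kappa\,\mathrm E\frac{h'}h\Big(\frac z\kappa+Z\Big),$$

where the limit is read as zero if $\kappa=0$.

**Proof.** Let $\nu$ be the log-concave probability measure proportional to $w_1\mu^-(dw)$. Then $\mu$ is proportional to $f(w^\top S_N)\,\nu(dw)$. On $\mathcal G^-$, by (5) and Lemma III.3(a), eventually $d\nu/d\mu^-\le3$, and $\nu$ is within $o(1)$ of $\mu^-$ in total variation.

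We will use the following consequence of Corollary III.4. On $\mathcal G^-$,

$$\|d\mu/d\mu^-\|_{L^2(\mu^-)}=\mathcal O_P(1)\quad\Longrightarrow\quad\|b-b^-\|+|s-s^-|=o_P(\delta).\tag{10}$$

Indeed, the last row changes $S^\top S/N$ by at most $\rho$ in norm.

(i) Under $\nu$ we have $w^\top S_N=U_N+o_P(1)$. Thus $\int f(w^\top S_N)\,d\nu=f(U_N)+o_P(1)$, which is bounded away from zero in probability. As $f$ is bounded, (10) applies.

(ii) Put

$$D(w)=(1-w^\top S_N)/\delta=z-(w-e_1)^\top S_N/\delta,$$

so that $\bar D=\int Df_\delta(D)\,d\nu\big/\int f_\delta(D)\,d\nu$. By (3), for $x>0$ the function $f_\delta(x)$ is comparable to $x$ times the nonincreasing function $x^{\alpha-2}(2-\delta x)_+^{\alpha-1}$. Chebyshev's association inequality and (F1) give

$$0\le\bar D\le C\,\frac{\int D_+^2\,d\nu}{\int D_+\,d\nu}\le C\,\mathrm E_\nu(D\mid D>0)\le C\|D\|_{L^2(\nu)}\le C\|D\|_{L^2(\mu^-)}.\tag{11}$$

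For the third bound, compare the mean residual value at $0$ with that at $t=-2\|D\|_{L^2(\nu)}$, where $\nu(D>t)\ge3/4$. For the last, use Cauchy–Schwarz and the comparability of the moments of $D$ and of $w_1$ under $\mu^-$.

Since $\mathrm E_{y_N}(u^\top S_N)^2\le\|u\|^2$ for every $u$, (6) and (11) prove the claim on $\mathcal E^-(1/2)$. The complement has probability at most $Ce^{-cN}$, and there $\bar D\le2/\delta\le2N$.

(iii) Write

$$D=z_N+\xi_0^\top S_N+\xi(w)^\top S_N,\qquad\xi_0=\frac{e_1-b^-}\delta,\quad\xi(w)=\frac{b^--w}\delta .$$

Let $w,w'$ be independent draws from $\nu$. By Lemma III.3, the vectors $\xi_0,\xi(w),\xi(w')$ have Euclidean norms tending to $\kappa/\sqrt v$ and supremum norms tending to zero, and $\xi(w)^\top\xi(w')\to0$. All these limits hold in probability.

Lindeberg's theorem, applied to the coordinates of $y_N$, gives $\xi_0^\top S_N\Rightarrow\kappa Z$. It also shows that $\xi(w)^\top S_N$ and $\xi(w')^\top S_N$ converge jointly to independent $\mathcal N(0,\kappa^2)$ variables. Thus, for a bounded continuous test function, its $\nu$-average at $\xi(w)^\top S_N$ has the Gaussian limiting mean and has vanishing variance. Consequently the law of $D$ under $\nu$, which is a random measure, converges in distribution to $\mathcal N(z+\kappa Z,\kappa^2)$.

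Moreover, $\|D\|_{L^2(\mu^-)}=\mathcal O_P(1)$ and $f_\delta(x)\le Cx_+^{\alpha-1}$. Also $f_\delta(x)\to x_+^{\alpha-1}$ locally uniformly away from zero. Since $\alpha<2$, we may pass to the limit in the numerator and denominator of $\bar D$. For $\kappa>0$ and $\zeta=z/\kappa+Z$, we obtain jointly

$$\int f_\delta(D)\,d\nu\Rightarrow\kappa^{\alpha-1}h(\zeta)>0,\qquad\int Df_\delta(D)\,d\nu\Rightarrow\kappa^\alpha\big(\zeta h(\zeta)+h'(\zeta)\big).$$

The second limit uses Gaussian integration by parts. Hence

$$\bar D-z_N\Rightarrow\kappa Z+\kappa\,(h'/h)(\zeta).$$

The first limit, together with $f_\delta(D)\le C(1+|D|)$, verifies the hypothesis of (10). With Lemma III.3(a),(c) for $S^-$, this gives $\chi\to\chi_0(\kappa)$ in probability. By (11), $\bar D$ is bounded in $L^2$, so the expectations converge.

If $\kappa=0$ and $z>0$, the same ratio computation gives $\bar D\to z$. If $\kappa=z=0$, then $\mathrm E_{y_N}\|D\|^2_{L^2(\mu^-)}\to0$, and (11) gives $\bar D\to0$. In both cases the limit is zero. □

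### C. Accuracy of the first step

**Proposition C.1.** Uniformly in $A$, except with probability $o(\delta^2)$, the columns of $G=A^{-1}\hat A$ are within $o(\delta^{\alpha-1})$ of the corresponding columns of a signed permutation matrix.

**Proof.** We have $n_0\rho^{2q}\ge d\rho^{q-1/2}$. By (F2), $\Delta(\hat P,P_A)\le\rho^q/2$ except with probability $\exp(-cd\rho^{q-1/2})=o(\delta^2)$. On this event the search succeeds, because $P_A$ is continuous in $A$ in total variation. Then $\Delta(P_I,P_G)\le2\rho^q$.

For a unit vector $u$, the distribution functions of $u^\top S_1$ and $(G^\top u)^\top S_1$ thus differ by at most $2\rho^q$. The Paley–Zygmund bound for the second variable and the sub-Gaussian tail of the first force $\|G^\top u\|\le C$. So both variables are uniformly sub-Gaussian.

Since $f$ is even, compactly supported and not Gaussian, it has a nonzero cumulant of some even order $m\ge4$. Integrating the difference of the distribution functions shows that the moments of the two variables up to order $m$ differ by $\mathcal O(\vartheta)$, where

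$$\vartheta=\rho^q\log^m(1/\rho)=o(\delta^{\alpha-1}).$$

The same is then true of their cumulants. The second cumulants show that $\|G-O\|\le C\vartheta$ for an orthogonal matrix $O$. The $m$-th cumulants then show that the homogeneous polynomial

$$Q(u)=\sum_j(O^\top u)_j^m-\sum_ju_j^m$$

is bounded by $C\vartheta$ on the unit sphere. By polarization, so is the norm of its gradient, with a constant independent of $d$.

Evaluating the gradient at a column $x$ of $O$ gives

$$\sum_jx_j^2\,(1-x_j^{m-2})^2\le C\vartheta^2 .$$

Every coordinate except one of largest modulus has $x_j^2\le1/2$, and hence $1-x_j^{m-2}\ge1/2$. So $x$ is within $C\vartheta$ of a signed coordinate vector. By orthogonality, different columns give different coordinates. □
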